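\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\textbf{An elementary proof of monotonicity for\\ R\'enyi conditional mutual informations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berta, Seshadreesan, and Wilde introduced R\'enyi generalizations of the conditional mutual information of a finite-dimensional quantum state. Their central result is monotonicity under channels on one of the two unconditioned systems, which implies non-negativity. Its proof rests on four concavity and convexity theorems for trace functions. We give a short proof from first principles that covers both the Petz family, for $\alpha\in[0,1)\cup(1,2]$, and the sandwiched family, for $\alpha\in[1/2,1)\cup(1,\infty]$. It applies an inequality of Lin, Kim, and Hsieh to a purification, and we prove that inequality in a few lines from Cauchy--Schwarz. The cases $\alpha<1$ and $\alpha>1$ differ only by exchanging system and environment. Singular states are allowed, with the value $+\infty$ assigned for $\alpha>1$ when a support condition fails; an example shows that this convention cannot be dropped. We also give short proofs of duality for the Petz quantity and, under support assumptions, of the limits as $\alpha\to1$. The duality originally stated for the sandwiched quantity is shown to hold for $\alpha\in[1/2,1)$ and to fail for every finite $\alpha>1$, where exchanging two optimizations restores it.
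\end{abstract}

\section{Introduction}

Why can local processing not increase the correlation between two parties, as seen by a third? For the conditional quantum mutual information
\begin{equation}
I(A;B|C)_\rho=\Tr\{\rho_{ABC}[\log\rho_{ABC}-\log\rho_{AC}-\log\rho_{BC}+\log\rho_C]\},
\end{equation}
the reason is strong subadditivity \cite{LR73}. Linear combinations of R\'enyi entropies have no such property. Berta, Seshadreesan, and Wilde \cite{BSW} therefore replaced the sum of logarithms by an ordered product of powers, and obtained two families of R\'enyi quantities, one of Petz type and one of sandwiched type. They showed that these are monotone under channels on the system whose operator stands in the middle of the product. Other constructions have since achieved monotonicity on both systems for orders below one \cite{RAW26,GBT26}. Our subject is the theorem of \cite{BSW}.

The original proof has four cases, which invoke Lieb's concavity theorem \cite{L73}, Ando's convexity theorem \cite{A79}, a theorem of Hiai \cite{H13}, and a lemma of Frank and Lieb \cite{FL13}. A twirling argument then turns concavity or convexity into monotonicity. The shortest alternative that we know is to adapt the monotonicity of quasi-entropies \cite{U77,P86} together with Wilde's extension of Petz's method to the sandwiched divergence \cite{W18}. That route builds an isometry from the state and applies the operator Jensen inequality to operator convex powers of a relative modular operator. In the sandwiched case it also passes an auxiliary state through the Petz recovery channel. Singular states then require further cases.

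The proof below needs none of these steps. When a subsystem is discarded, a purification of the state does not change at all; the subsystem merely counts as part of the environment. We write the R\'enyi quantity as the length of a vector obtained from this purification, and observe that one explicit contraction relates the vectors for the two ways of dividing it.

The contraction is due to Lin, Kim, and Hsieh \cite[Lemma~1 and Theorem~3]{LKH}, who treated positive definite operators and used it to prove strong subadditivity. Their Corollary~1, which evaluates the logarithmic form on a purification multiplied by a local operator, is the closest precedent for our argument. Their inequality has been identified with the monotonicity of Connes' spatial derivative \cite{LSW25}. The midpoint argument that we use to prove it is Pedersen's \cite{Ped72}. The variational formula for the sandwiched quantity on a purification comes from \cite{MDSFT13}; see also \cite{BST18,W18}. What we add is that these ingredients, used together, give all four cases of the theorem at once, singular states included.

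\section{Overview of results}

After the definitions in Section~\ref{sec:def}, Section~\ref{sec:mono} proves the main theorem: monotonicity under channels on one system, and the resulting non-negativity \cite[Lemmas~13 and~23, Corollaries~15, 16, 26, and~27]{BSW}. The orders are $\alpha\in[0,1)\cup(1,2]$ for the Petz family and $\alpha\in[1/2,1)\cup(1,\infty]$ for the sandwiched family. Apart from the Stinespring dilation, the proof uses only linear algebra and scalar inequalities. It assumes no data processing inequality and no result on operator monotone or operator convex functions.

Section~\ref{sec:dual} derives the closed form and the duality of the Petz quantity \cite[Proposition~8 and Theorem~32]{BSW}. Section~\ref{sec:limit} derives the limits as $\alpha\to1$ \cite[Theorems~9, 11, and~20]{BSW}, under support assumptions no stronger than the original ones.

Two statements of \cite{BSW} are false as written, and we prove corrected versions.
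\begin{enumerate}
\item For $\alpha>1$, Petz monotonicity is asserted there with generalized inverses, even when the middle operator is singular. This requires a support condition, given in \eqref{eq:supp} below. When the condition fails we assign the value $+\infty$, as is usual for R\'enyi divergences. Appendix~\ref{app:singular} shows that monotonicity is false otherwise. Nothing changes when $\alpha<1$ or when the middle operator is positive definite.
\item The sandwiched duality \cite[Theorem~33]{BSW} fails for every $\alpha\in(1,\infty)$. Appendix~\ref{app:dual} gives a counterexample, proves the statement for $\alpha\in[1/2,1)$, and proves a repaired version for all $\alpha\in[1/2,1)\cup(1,\infty)$. We do not decide the original statement for $\alpha<1/2$.
\end{enumerate}

\section{Notation and definitions}\label{sec:def}

\textbf{Operators and purifications.} All spaces are finite-dimensional, and tensor factors of the identity are omitted. Subscripts denote partial traces. Powers and logarithms of $P\geq0$ are taken on its support. Thus $P^0$ is the support projection, $P^aP^b=P^{a+b}$ for all real $a,b$, and $P^a$ is continuous in $a$. Recall that $\supp P_{HF}\subseteq\supp(P_H\otimes I_F)$. We write $\|Z\|_p=(\Tr|Z|^p)^{1/p}$ for $p>0$, and $\|\cdot\|$ for the operator norm $\|\cdot\|_\infty$ and for the length of a vector. The maximally mixed state is $\pi$.

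The two marginals of a bipartite vector $\psi$ on $SE$ have the same nonzero eigenvalues. For real $a$ and any operator $Z$ on $S$,
\begin{equation}\label{eq:schmidt}
\psi_E^{\,a}|\psi\rangle=\psi_S^{\,a}|\psi\rangle,\qquad \|Z\psi\|=\|Z\psi_S^{1/2}\|_2 .
\end{equation}
All of this follows from the Schmidt decomposition.

\bigskip
\textbf{The R\'enyi quantities.} Let $\rho_{ABC}$ and $\theta_{BC}$ be states, and let $X$ be any operator on $AC$. For $\alpha\neq1$ define
\begin{align}
N&=\|\theta^sX\rho^{\alpha/2}\|_2, & \Delta_\alpha(\rho,\theta;X)&=-\frac1s\log N, & s&=\frac{1-\alpha}{2},\label{eq:petz}\\
\wt N&=\|\theta^sX\rho^{1/2}\|_{2\alpha}, & \wt\Delta_\alpha(\rho,\theta;X)&=-\frac1s\log \wt N, & s&=\frac{1-\alpha}{2\alpha},\label{eq:sand}
\end{align}
with $s=-1/2$ at $\alpha=\infty$ in \eqref{eq:sand}. In both families, the range of orders in the main theorem is exactly $0<|s|\leq1/2$. For $\alpha>1$, that is, for $s<0$, we set $\Delta_\alpha=\wt\Delta_\alpha=+\infty$ unless
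\begin{equation}\label{eq:supp}
\supp(X\rho X^\dagger)\subseteq\supp\theta .
\end{equation}

Given states $\tau_{AC}$ and $\omega_C$, the choice $X=\omega^{-s}\tau^s$ gives the quantities that \cite{BSW} denotes by $\Delta_\alpha(\rho,\tau,\omega,\theta)$ and $\wt\Delta_\alpha(\rho,\tau,\omega,\theta)$, and we use this notation too. The choice $X=\tau^s\omega^{-s}$ gives their ordering $(\rho,\omega,\tau,\theta)$. The other two orderings in their theorem arise by exchanging $A$ and $B$. Their two distinguished quantities are
\begin{equation}
I_\alpha(A;B|C)_\rho=\inf_{\sigma_{BC}}\Delta_\alpha(\rho,\rho_{AC},\rho_C,\sigma),\qquad
\wt I_\alpha(A;B|C)_\rho=\inf_{\sigma_{BC}}\sup_{\omega_C}\wt\Delta_\alpha(\rho,\rho_{AC},\omega,\sigma).
\end{equation}
Unless stated otherwise, optimizations run over states whose support contains that of $\rho$.

\section{Monotonicity under channels on one system}\label{sec:mono}

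\subsection{Two lemmas}

The first lemma is the inequality of \cite{LKH}, in a form that allows singular operators.

\begin{lemma}\label{lem:key}
Let $\mu_{HF}\geq0$, $\nu_{FE}\geq0$, and $t\in[0,1/2]$. Every vector $\xi$ on $HFE$ that lies in the support of $\nu_{FE}$ satisfies
\begin{equation}\label{eq:key}
\|\mu_{HF}^{t}\,\nu_E^{-t}\,\xi\|\leq\|\mu_H^{t}\,\nu_{FE}^{-t}\,\xi\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $P=\mu_{HF}\otimes\nu_E^{-1}$, $R=\mu_H^{-1}\otimes\nu_{FE}$, and $W_t=P^tR^t$. Since $\nu_{FE}^0\xi=\xi$ and $\mu_{HF}^t\mu_H^0=\mu_{HF}^t$, the operator $W_t$ maps the vector on the right of \eqref{eq:key} to the vector on the left. So it suffices to show that $\|W_t\|\leq1$. This is clear at $t=0$.

At $t=1/2$ we have $W_{1/2}=ab$, where $a=\mu_{HF}^{1/2}\mu_H^{-1/2}$ and $b=\nu_E^{-1/2}\nu_{FE}^{1/2}$. Split these into blocks with respect to an orthonormal basis of $F$. The blocks $a_{ij}$ act on $H$ and the blocks $b_{jk}$ act on $E$, so they commute. Moreover,
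\[
\sum_{i,j}a_{ij}^\dagger a_{ij}=\Tr_F\{a^\dagger a\}=\mu_H^0\leq I,\qquad
\sum_{j,k}b_{jk}b_{jk}^\dagger=\Tr_F\{bb^\dagger\}=\nu_E^0\leq I .
\]
For vectors $u,v$ with blocks $u_i,v_k$, the Cauchy--Schwarz inequality gives
\[
|\langle u|ab|v\rangle|^2=\Big|\sum_{i,j,k}\langle b_{jk}^\dagger u_i|a_{ij}v_k\rangle\Big|^2
\leq\sum_{i,j,k}\|b_{jk}^\dagger u_i\|^2\sum_{i,j,k}\|a_{ij}v_k\|^2\leq\|u\|^2\|v\|^2 .
\]

Finally, the spectral radius $\operatorname{spr}$ of a product is invariant under cyclic permutations. For $m=(t+t')/2$ we therefore have
\[
\|W_m\|^2=\operatorname{spr}(P^mR^{2m}P^m)=\operatorname{spr}(P^tR^tR^{t'}P^{t'})\leq\|W_t\|\,\|W_{t'}\| .
\]
The closed set $\{t:\|W_t\|\leq1\}$ contains $0$ and $1/2$ and is stable under midpoints. Hence it contains $[0,1/2]$.
\end{proof}

The second lemma is a standard form of H\"older's inequality.

\begin{lemma}\label{lem:holder}
For $G\geq0$, the norm $\|G\|_p$ is the supremum (if $1<p\leq\infty$) or the infimum (if $0<p<1$) of $\Tr\{G\nu^{1-1/p}\}$ over positive definite states $\nu$.
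\end{lemma}

\begin{proof}
Work in an eigenbasis of $\nu$. For $p>1$, the scalar H\"older inequality and convexity of $x^p$ give $\sum_iG_{ii}\nu_i^{1-1/p}\leq(\sum_iG_{ii}^p)^{1/p}\leq\|G\|_p$. Both inequalities reverse for $p<1$. Equality is approached by $\nu\propto(G+\varepsilon I)^p$ as $\varepsilon\searrow0$. For $p=\infty$, the bound is immediate and $\nu$ should approach a top eigenvector of $G$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $\rho_{ABC}$ and $\theta_{BC}$ be states, $X$ an operator on $AC$, and $\cM$ a channel from $B$ to $B'$. With the convention attached to \eqref{eq:supp},
\begin{align}
\Delta_\alpha(\rho,\theta;X)&\geq\Delta_\alpha(\cM(\rho),\cM(\theta);X) &&\text{for }\alpha\in[0,1)\cup(1,2],\\
\wt\Delta_\alpha(\rho,\theta;X)&\geq\wt\Delta_\alpha(\cM(\rho),\cM(\theta);X) &&\text{for }\alpha\in[1/2,1)\cup(1,\infty].
\end{align}
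\end{theorem}

\begin{proof}
An isometry $V$ on $B$ commutes with $X$ and obeys $(VPV^\dagger)^a=VP^aV^\dagger$, so it changes neither quantity. By the Stinespring dilation, we may assume that $B=B'F$ and $\cM=\Tr_F$. Write $H=AB'C$, so that $X$ acts on $H$, and regard $\theta$ as an operator on $HF$. Let $\psi$ on $HFE$ purify $\rho$, and put $\xi=X\psi$.

If $s<0$, we may assume \eqref{eq:supp}. This says that $\xi\in\supp\theta_{HF}$. Then $\xi\in\supp\theta_H$, so \eqref{eq:supp} also holds at the output. It remains to show that $N$ and $\wt N$ cannot decrease if $s>0$ and cannot increase if $s<0$.

For any $\nu_{FE}\geq0$ whose support contains $\xi$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:both}
\|\theta_{HF}^s\,\nu_E^{-s}\,\xi\|\ \leq\ \|\theta_H^s\,\nu_{FE}^{-s}\,\xi\|\quad\text{if }s>0,\qquad\text{and the reverse if }s<0 .
\end{equation}
For $s<0$, this is the lemma with $t=-s$ and with the roles of $(\theta,H)$ and $(\nu,E)$ exchanged.

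\emph{Petz family.} Take $\nu_{FE}=\psi_{FE}$. Its support contains $\xi$ because $X$ acts on $H$. By \eqref{eq:schmidt}, the left side of \eqref{eq:both} equals $\|\theta_{HF}^sX\rho_{HF}^{1/2-s}\|_2$ and the right side equals $\|\theta_H^sX\rho_H^{1/2-s}\|_2$. These are the values of $N$ before and after the channel.

\emph{Sandwiched family.} Let $G$ be the marginal of the vector $\theta_{HF}^s\xi$ on $E$. It has the same nonzero eigenvalues as $\theta^sX\rho X^\dagger\theta^s$, so $\wt N^2=\|G\|_\alpha$. Since $-2s=1-1/\alpha$, Lemma~\ref{lem:holder} yields
\begin{equation}\label{eq:var}
\wt N=\inf_{\nu_E}\|\theta_{HF}^s\nu_E^{-s}\xi\|\quad(s>0),\qquad
\wt N=\sup_{\nu_E}\|\theta_{HF}^s\nu_E^{-s}\xi\|\quad(s<0),
\end{equation}
over positive definite states. The same formula holds after the channel, with $\theta_H$ and $\nu_{FE}$ in place of $\theta_{HF}$ and $\nu_E$. Now take the infimum or supremum of \eqref{eq:both} over positive definite states $\nu_{FE}$.
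\end{proof}

The optimized quantities of \cite{BSW} are built as follows. Each of $\tau_{AC}$ and $\theta_{BC}$ is either the marginal of $\rho$ or is minimized over, possibly with the two being marginals of a common state. The state $\omega_C$ is either a marginal of $\rho$, $\tau$, or $\theta$, or is maximized over.

\begin{corollary}\label{cor:main}
For the orders in Theorem~\ref{thm:main}, every quantity built in this way with $X=\omega^{-s}\tau^s$ or $X=\tau^s\omega^{-s}$ is non-increasing under channels on $B$. For the same orders,
\[
\Delta_\alpha(\rho,\rho_{AC},\rho_C,\rho_{BC}),\quad \wt\Delta_\alpha(\rho,\rho_{AC},\rho_C,\rho_{BC}),\quad I_\alpha(A;B|C)_\rho,\quad \wt I_\alpha(A;B|C)_\rho
\]
are non-negative, as is $\inf_\theta\sup_\omega\Delta_\alpha(\rho,\rho_{AC},\omega,\theta)$.
\end{corollary}

\begin{proof}
A channel on $B$ preserves marginals on $AC$ and on $C$, as well as inclusions of supports. So $(\tau,\omega,\theta)\mapsto(\tau,\omega,\cM(\theta))$ takes allowed choices for $\rho$ to allowed choices for $\cM(\rho)$, and leaves both $X$ and the range of $\omega$ unchanged. Theorem~\ref{thm:main} gives the first claim.

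For non-negativity, take $\tau=\rho_{AC}$ and trace out $B$. If $\omega=\theta_C$, then $\theta_C^sX=\rho_{AC}^s$, so $N=\wt N=1$ at the output. This settles every listed quantity except $I_\alpha$. For $I_\alpha$, the output has
\[
N=\|\sigma_C^s\rho_C^{-s}\rho_{AC}^{1/2}\|_2=\|\sigma_C^s\rho_C^{\alpha/2}\|_2 .
\]
Apply Theorem~\ref{thm:main} to the pair $\rho_C,\sigma_C$, with $X=1$ and the trace as the channel. This gives $-s^{-1}\log N\geq0$.
\end{proof}

\section{Duality}\label{sec:dual}

We follow the purification method of \cite{TCR09,BSW}. A single vector gives both the closed form and the duality.

\begin{theorem}\label{thm:dual}
Let $\psi_{ABCD}$ be pure, $\alpha\in(0,1)\cup(1,\infty)$, and $s=(1-\alpha)/2$. Let $G$ be the marginal on $BC$ of the vector $\eta=\psi_C^{-s}\psi_D^{-s}\psi_{AC}^s|\psi\rangle$. Then
\begin{equation}\label{eq:closed}
I_\alpha(A;B|C)_\psi=\frac{\alpha}{\alpha-1}\log\Tr\{G^{1/\alpha}\}=I_\alpha(B;A|D)_\psi .
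\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:schmidt}, the quantity $\Delta_\alpha(\psi_{ABC},\psi_{AC},\psi_C,\sigma)$ has $N^2=\|\sigma_{BC}^s\eta\|^2=\Tr\{G\sigma^{1-\alpha}\}$. Any finite value is approached by the states $(1-\varepsilon)\sigma+\varepsilon\pi$; for $\alpha>1$ this is because \eqref{eq:supp} implies $\supp G\subseteq\supp\sigma$. So positive definite $\sigma$ suffice, and Lemma~\ref{lem:holder} with $p=1/\alpha$ gives the first equality.

Since $\psi_{AC}^s|\psi\rangle=\psi_{BD}^s|\psi\rangle$, the vector $\eta$ is unchanged when $(A,C)$ and $(B,D)$ exchange roles. Its marginals on $BC$ and $AD$ have the same nonzero eigenvalues. This gives the second equality.
\end{proof}

Expanding $G$ shows that \eqref{eq:closed} is the formula of \cite[Proposition~8]{BSW}. Thus our support convention is consistent with that formula for all states.

\section{The limit as $\alpha\to1$}\label{sec:limit}

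In the first part of the next theorem, $N$ and $\wt N$ are the finite norms in \eqref{eq:petz} and \eqref{eq:sand}, as in \cite{BSW}. They determine $\Delta_\alpha$ and $\wt\Delta_\alpha$ whenever $\alpha<1$ or \eqref{eq:supp} holds.

\begin{theorem}
Suppose that the supports of $\tau_{AC}$, $\omega_C$, and $\theta_{BC}$ contain that of $\rho_{ABC}$. In \eqref{eq:petz} and \eqref{eq:sand}, let $\theta^sX$ be replaced by the product $Y$ of $\theta^s$, $\omega^{-s}$, and $\tau^s$ in any order. Then, as $\alpha\to1$, both $-s^{-1}\log N$ and $-s^{-1}\log\wt N$ converge to
\[
\Delta=\Tr\{\rho[\log\rho-\log\tau-\log\theta+\log\omega]\}.
\]
If $\rho_{BC}>0$, then also $I_\alpha(A;B|C)_\rho\to I(A;B|C)_\rho$.
\end{theorem}

\begin{proof}
Let $K=\log\tau+\log\theta-\log\omega$. The projections $\tau^0$, $\omega^0$, $\theta^0$ all fix the support of $\rho$. The product rule therefore gives $\rho^0Y^\dagger Y\rho^0=\rho^0(I+2sK)\rho^0+O(s^2)$, and so
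\begin{equation}\label{eq:first}
N^2=\Tr\{\rho^{1-2s}Y^\dagger Y\}=1-2s\Delta+O(s^2).
\end{equation}
If $Z\to Z_0>0$ and $p\to1$, expanding each eigenvalue shows that
\begin{equation}\label{eq:taylor}
\Tr\{Z^p\}=\Tr\{Z\}+(p-1)\Tr\{Z_0\log Z_0\}+o(p-1).
\end{equation}
Apply this on $\supp\rho$, with $Z=\rho^{1/2}Y^\dagger Y\rho^{1/2}$ and $p=\alpha=1/(1+2s)$. The result is $\wt N^{2\alpha}=1-2s\Delta+o(s)$. Together with \eqref{eq:first}, this proves the first part.

For $I_\alpha$, apply \eqref{eq:taylor} to $G\to\rho_{BC}$ with $p=1/\alpha=1/(1-2s)$. The trace of $G$ is given by \eqref{eq:first} with $\tau=\rho_{AC}$, $\omega=\rho_C$, and the factor $\theta^s$ omitted. We obtain $\Tr\{G^{1/\alpha}\}=1-2sI(A;B|C)_\rho+o(s)$, and \eqref{eq:closed} finishes the proof.
\end{proof}

\section{Discussion}

One inequality between vectors, \eqref{eq:both}, accounts for the monotonicity of both families on both sides of $\alpha=1$. The Petz family places the true marginal on the environment, and the sandwiched family optimizes over the state of the environment. The two ranges of orders are both the interval on which $W_t$ was shown to be a contraction. With $A$ and $C$ trivial, the proof gives the data processing inequalities for the Petz and sandwiched divergences themselves. It also removes the assumption of positive definiteness from the sandwiched case, a question raised in \cite[Remark~24]{BSW}, provided that the convention \eqref{eq:supp} is adopted.

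The proof uses that $X$ does not act on the discarded system. It therefore says nothing about monotonicity on the other system. Nor do we address the conjecture of \cite{BSW} on monotonicity in $\alpha$.

\appendix

\section{Necessity of the support convention}\label{app:singular}

Fix $\alpha\in(1,2]$ and put $u=-s=(\alpha-1)/2$. Let $\rho_{ABC}$ be the pure state $\psi=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$, and take $\tau$, $\omega$, $\theta$ to be its marginals. Then
\[
X\psi=\rho_C^{u}\rho_B^{-u}\psi=\big(|100\rangle+2^u|010\rangle+2^{-u}|001\rangle\big)/\sqrt3 .
\]
The support of $\rho_{BC}$ is spanned by $|00\rangle$ and $|10\rangle+|01\rangle$, so \eqref{eq:supp} fails. The generalized inverse nevertheless gives a finite $N$, with $N^2=\Tr\{G\rho_{BC}^{1-\alpha}\}$ and $G=\Tr_A\{X\rho^\alpha X^\dagger\}$.

Now depolarize $B$ with probability $\varepsilon>0$. This leaves $X$ unchanged. The new marginal $\theta_\varepsilon=(1-\varepsilon)\rho_{BC}+\varepsilon\pi_B\otimes\rho_C$ is positive definite. It has two eigenvalues that are $O(\varepsilon)$, and their spectral projection $\Pi_\varepsilon$ tends to the projection $\Pi$ onto $\ker\rho_{BC}$. The new operator $G_\varepsilon$ tends to $G$, and $\Tr\{G\Pi\}>0$. Hence, for some constant $c>0$,
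\[
\Tr\{G_\varepsilon\theta_\varepsilon^{1-\alpha}\}\geq c\,\varepsilon^{1-\alpha}\Tr\{G_\varepsilon\Pi_\varepsilon\}\longrightarrow\infty\qquad\text{as }\varepsilon\searrow0 .
\]
No finite value of $\Delta_\alpha(\rho,\rho_{AC},\rho_C,\rho_{BC})$ is therefore compatible with monotonicity. This contradicts the literal reading of \cite[Lemma~13]{BSW}. Non-negativity is deduced there from that lemma. We make no claim about the sign of the finite expression when $\alpha>1$ and \eqref{eq:supp} fails.

\section{Duality for the sandwiched quantity}\label{app:dual}

Reverse the order of the optimizations in $\wt I_\alpha$, and define
\[
\wt J_\alpha(A;B|C)_\rho=\sup_{\omega_C>0}\ \inf_{\sigma_{BC}>0}\wt\Delta_\alpha(\rho,\rho_{AC},\omega,\sigma).
\]

\begin{proposition}
\begin{enumerate}
\item For $\alpha\in[1/2,1)\cup(1,\infty)$ and every pure $\psi_{ABCD}$, we have $\wt J_\alpha(A;B|C)_\psi=\wt J_\alpha(B;A|D)_\psi$.
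\item For $\alpha\in[1/2,1)$, we have $\wt I_\alpha=\wt J_\alpha$. Hence $\wt I_\alpha$ obeys the same duality.
\item For every $\alpha\in(1,\infty)$, there is a pure state with $\wt I_\alpha(A;B|C)_\psi>0=\wt I_\alpha(B;A|D)_\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here, and only here, we use two further textbook results. First, for $t\in[0,1]$, the function $x^t$ is operator concave and $x^{-t}$ is operator convex \cite[Chapter~V]{Bha97}. Second, by Sion's theorem \cite{Sion}, $\sup_x\inf_yg=\inf_y\sup_xg$ if $g$ is continuous, concave in $x$ on a compact convex set, and convex in $y$ on a convex set. We apply this with $g\geq0$ and with $x$ ranging over all states. Restricting $x$ to positive definite states changes neither side, because a concave $h\geq0$ satisfies $h((1-\varepsilon)x+\varepsilon\pi)\geq(1-\varepsilon)h(x)$.

(1) Put $\zeta=\psi_{AC}^s|\psi\rangle=\psi_{BD}^s|\psi\rangle$. By \eqref{eq:var}, $\wt N^2$ is the optimum over $\nu_D>0$ of
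\[
f=\langle\zeta|\,\omega_C^{-s}\,(\sigma_{BC}^{2s}\otimes\nu_D^{-2s})\,\omega_C^{-s}\,|\zeta\rangle .
\]
This is concave in whichever of $\sigma$ and $\nu$ has the positive exponent, and convex in the other. So these two optimizations may be exchanged. Lemma~\ref{lem:holder} then evaluates the one over $\sigma$:
\[
\wt J_\alpha(A;B|C)_\psi=\sup_{\omega_C>0,\ \nu_D>0}\ -\frac1{2s}\log\|G_{\omega,\nu}\|_{1/(1-2s)},
\]
where $G_{\omega,\nu}$ is the marginal of $\omega_C^{-s}\nu_D^{-s}\zeta$ on $BC$. The marginal on $AD$ has the same nonzero eigenvalues. The formula is therefore symmetric under $(A,C)\leftrightarrow(B,D)$.

(2) Now $s>0$. Since $\zeta\in\supp\psi_C$, every allowed $\omega$ can be approximated by $(1-\varepsilon)\omega+\varepsilon\pi$, so we may take $\omega>0$. Consider
\[
g(\sigma,L)=\|\sigma^sL\rho_{AC}^s\rho^{1/2}\|_{2\alpha}^2
\]
for $L$ in the convex set $\{L_C>0:\Tr\{L^{-1/s}\}\leq1\}$. Each such $L$ equals $c\,\omega^{-s}$ for a state $\omega>0$ and some $c\geq1$. Minimizing over $L$ is thus the same as minimizing over $\omega$. The function $g$ is convex in $L$ because $2\alpha\geq1$. It is concave in $\sigma$ because, by \eqref{eq:var}, it is an infimum of concave functions. The minimax theorem gives $\wt I_\alpha=\wt J_\alpha$.

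(3) Let $B$ and $D$ be trivial, and let $\psi_{AC}=\sqrt q\,|00\rangle+\sqrt{1-q}\,|11\rangle$ with $0<q<1$. The choice $\sigma_A=\psi_A$ and Corollary~\ref{cor:main} give $\wt I_\alpha(B;A|D)_\psi=0$. With $\gamma=1-1/\alpha$, the other side is
\[
\wt I_\alpha(A;B|C)_\psi=\frac1\gamma\log\ \inf_{\sigma_C>0}\ \sup_{\omega_C>0}\Tr\{\psi_C\,\omega^{\gamma/2}\sigma^{-\gamma}\omega^{\gamma/2}\}.
\]
Letting $\omega\to|v\rangle\langle v|$ bounds the supremum below by $\langle v|\psi_C|v\rangle\langle v|\sigma^{-\gamma}|v\rangle$, for any unit vector $v$. If $\Tr\{\sigma^{-\gamma}\}\geq8$, one of the vectors $(|0\rangle\pm|1\rangle)/\sqrt2$ gives at least $2$. Otherwise $\sigma\leq(1-8^{-1/\gamma})I$, and $v=|0\rangle$ gives at least $q(1-8^{-1/\gamma})^{-\gamma}$. This exceeds $1$ when $q$ is close to $1$. Both bounds are uniform in $\sigma$, so $\wt I_\alpha(A;B|C)_\psi>0$. All the states optimized over are positive definite, so the support convention plays no role.
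\end{proof}

\end{document}
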